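# Phase estimation for sums of reparameterized periodic functions from finitely many periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal with $d$ channels that is the sum of $k$ unknown periodic functions, each composed with its own unknown reparametrisation, plus noise of amplitude $\epsilon$. We prove that for generic smooth waveforms and $d\ge k+1$, finitely many periods suffice to separate the sources. If each source is slightly faster than the others in enough configurations, one recording determines $k$, and it determines the waveforms with error $O(\epsilon^\theta)$ for any prescribed $\theta<1$. The number of periods does not depend on $\epsilon$, so recovery is exact without noise. The frequencies may be arbitrarily close and may cross, and neither analyticity nor independence is assumed. We deduce odometric sequences whose error does not accumulate. Both tasks are obstructed when $d\le k$. In particular, in this model, one three-axis magnetometer can calibrate itself on two wheels and count their forward revolutions separately.

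## 1 Introduction

We study the separation of several periodic sources that run at unknown and varying speeds. Let $k\ge2$ and consider

$$
S:[0,1]\to\mathbb R^d,\qquad S(t)=\sum_{j=1}^k f_j(\gamma_j(t))+W_t. \tag{1}
$$

The *waveforms* $f_j$ are $C^\infty$ embeddings of $\mathbb T=\mathbb R/\mathbb Z$ in $\mathbb R^d$. The *motion* $\gamma=(\gamma_1,\dots,\gamma_k):[0,1]\to\mathbb R^k$ is continuous, and the noise satisfies $\|W\|_\infty\le\epsilon$. The waveforms, their number and the motion are unknown.

**Problem 1 (Calibration).** Given $S$, estimate $k$ and $f_1,\dots,f_k$.

**Problem 2 (Odometry).** Given $S$, find for each $j$ an *odometric sequence*, that is, times $(t_n)$ with $\gamma_j(t_n)-\gamma_j(t_{n-1})=1$.

Three operations leave $S$ unchanged: renumbering the sources, adding to the $f_j$ constants with zero sum, and replacing $(f_j,\gamma_j)$ by $(f_j\circ\sigma,\sigma^{-1}\circ\gamma_j)$ for a diffeomorphism $\sigma$ of $\mathbb T$. Both problems are understood up to these operations. The last one preserves odometric sequences, except possibly for their direction.

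### 1.1 Related literature

Bonis, Chazal, Michel and Reise (2024) introduced the odometry problem for $k=d=1$ and increasing $\gamma$. They solve it with the persistence diagram of the signal. Their model excludes components with different reparametrisations, and they leave multivariate signals open. Later topological methods give invariant signatures (Reise et al., 2023) or detect repetitions in multivariate series (Bauer et al., 2023; Schindler et al., 2025). They do not split a signal into sources.

Time–frequency methods handle several components, even in one channel. Their guarantees assume slowly varying frequencies that are separated (Daubechies et al., 2011; Wu, 2013) or that cross with distinct chirp rates (Chen and Wu, 2023). Xu et al. (2018) recover general waveforms when the phases are given.

The closest results concern the set $f_1(\mathbb T)+\dots+f_k(\mathbb T)$. Lachapelle et al. (2023) identify additive models when the latent variables fill the closure of an open set, under a condition that forces $d\ge2k$ here. For $d=k+1$, the theorem of Lie and Wirtinger shows that, in general position, a hypersurface with two decompositions into curves comes from an algebraic curve (Little, 1983; Pereira and Pirio, 2011, Section 4.4).

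These results start from an exactly known $k$-dimensional set. A recording with finitely many periods gives only a curve in that set, and smooth functions have no unique continuation. Remark 1 shows that even an arbitrarily dense curve can leave the waveforms undetermined.

We bridge this gap by differentiating along the motion until the fastest source dominates. This device is classical for linear functional equations (Kuczma, 1968), and Paneah (2004) studies related Cauchy equations that hold only along a curve. In our problem the curve is unknown too, and the equation is nonlinear and noisy.

### 1.2 Practical motivation

A magnetometer in a car senses several wheels at once. Their speeds are almost equal, and their order changes from one bend to the next, so frequency separation is unavailable. However, the outer wheel is always slightly faster in a bend. We show that this small difference is enough. For two wheels, it suffices to drive finitely many circles to the left and then to the right.

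### 1.3 Contributions

Our main result is Theorem 5, in Section 4. It solves Problem 1 from finitely many periods, with an almost linear dependence on the noise, as soon as $d>k$. Section 2 provides the geometric tools. Section 3 shows that both the condition $d>k$ and a condition on the motion are needed.

Section 5 treats Problem 2. For generic waveforms, the guarantee holds away from singular configurations if $d>k$, for all forward motions if $d\ge2k-1$, and for all motions if $d\ge2k$. If $d\le k$ and reversals are allowed, counting is impossible even with known waveforms.

## 2 Height functions on sums of closed curves

For a family $f=(f_1,\dots,f_k)$ and $x\in\mathbb T^k$, we write

$$
F(x)=\sum_jf_j(x_j),\qquad \Sigma_f=F(\mathbb T^k),\qquad T_x=\operatorname{span}\{f_1'(x_1),\dots,f_k'(x_k)\}.
$$

We define $G$ and $\Sigma_g$ in the same way for a family $g$. We call $x$ *regular* if $\dim T_x=k$. We call it *simple* if it is regular and is the only preimage of $F(x)$. The map $F$ may have singularities and self-intersections.

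An *arc* is the restriction of a curve to a compact interval of positive length. Two arcs are *separate* if they come from different waveforms, or from disjoint intervals of the same one.

**Definition 1.** Let $d>k$. The family $f$ is *non-degenerate* if the following hold.

- **(N1)** No arc lies in a hyperplane.
- **(N2)** No arc has all its tangent directions among those of a separate arc.
- **(N3)** For each $j$, either $f_j$ is real-analytic, or no non-zero homogeneous polynomial vanishes on $f_j'$ along an arc.

These conditions are generic, in the sense that they hold on a countable intersection of dense open sets in $C^\infty$. Indeed, it suffices to test arcs with rational endpoints. Linear independence on an arc of the monomials of a given degree in $f_j'$ is an open condition. It is dense because finitely many values of $f_j'$ can be perturbed freely. This gives (N1) and (N3). For (N2), the tangent directions of an arc form a compact nowhere dense set, since $d\ge3$, and one tangent of a separate arc can be moved off that set.

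We study $\Sigma_f$ through the scalar functions $\langle v,F\rangle$. Their critical points are the tuples of critical points of the $\langle v,f_j\rangle$. This is the product structure behind the Künneth formula for persistence (Gakhar and Perea, 2019). A non-degenerate critical point $s(v)$ of $\langle v,f_j\rangle$ depends smoothly on $v$, with

$$
\mathrm ds(w)=-\frac{\langle w,f_j'(s)\rangle}{\langle v,f_j''(s)\rangle}. \tag{2}
$$

In particular, $v\mapsto s(v)$ is a submersion. The next lemma adapts the general position argument for hyperplane sections of a curve.

**Lemma 1.** *Let $f$ be non-degenerate. For $v$ in a dense open set $\mathcal V\subset\mathbb R^d$, every $\langle v,f_j\rangle$ is a Morse function, the tangents at all their critical points are pairwise non-parallel, and every critical point of $\langle v,F\rangle$ is regular.*

*Proof.* The Morse property holds on a dense open set, by Sard's theorem and compactness. There, the critical points form finitely many smooth local branches, and the other two properties are open. Two branches cannot have parallel tangents on an open set, by (2) and (N2).

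Suppose that a tuple of branches has dependent tangents $\tau_j=f_j'(x_j(v))$ on an open set. After shrinking that set, a fixed subfamily $(\tau_j)_{j\in J}$ is minimally dependent, with $|J|\ge3$. Let $L$ be its span, and write $\sum_{j\in J}a_j\tau_j=0$ with smooth non-zero $a_j$. Differentiating in a direction $w$ gives

$$
\sum_{j\in J}a_j\langle w,\tau_j\rangle\,n_j\in L,\qquad n_j=\frac{f_j''}{\langle v,f_j''\rangle}.
$$

As $w$ varies, the coefficients take all values with zero sum. Hence the $n_j$ are congruent modulo $L$. They are not in $L$, because $v\perp L$. So $L'=L+\mathbb Rf_j''$ has dimension $|J|$ and does not depend on $j\in J$.

In a direction $w\perp\tau_j$, the derivative of $f_j''(x_j(v))$ vanishes, and the derivatives of the $\tau_l$, $l\in J$, lie in $L'$. The differential of $v\mapsto L'$ therefore vanishes on each hyperplane $\tau_j^\perp$. These hyperplanes span $\mathbb R^d$, so $L'$ is locally constant. It contains all tangents of an arc and has dimension at most $k<d$, which contradicts (N1). ∎

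We deduce that translations and reparametrisations are the only deformations of the waveforms that preserve $\Sigma_f$ to first order.

**Proposition 2.** *Let $f$ be non-degenerate and let $u_j:\mathbb T\to\mathbb R^d$ be continuous. Suppose that $\sum_ju_j(x_j)\in T_x$ at every regular $x$. Then there are vectors $c_j$ with zero sum such that $u_j(s)-c_j\in\mathbb Rf_j'(s)$ for all $j$ and $s$.*

*Proof.* Let $v\in\mathcal V$. By Lemma 1,

$$
\sum_j\langle v,u_j(x_j)\rangle=0\quad\text{at every critical point $x$ of }\langle v,F\rangle. \tag{3}
$$

Comparing two critical points that differ only in coordinate $j$, we obtain

$$
\langle v,u_j(s)-u_j(s')\rangle=0
$$

for any two critical points $s,s'$ of $\langle v,f_j\rangle$. By continuity, this holds for every $v$ at which $s$ and $s'$ are non-degenerate critical points.

Let $\Lambda=\operatorname{span}\{f_j'(s),f_j'(s')\}$. By (N1), for a dense set of pairs $(s,s')$, neither $f_j''(s)$ nor $f_j''(s')$ lies in $\Lambda$. The last identity then holds for a dense set of $v\in\Lambda^\perp$, so $u_j(s)-u_j(s')\in\Lambda$. By continuity, this is true whenever $\dim\Lambda=2$. In other words, any two non-parallel lines of the family

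$$
u_j(s)+\mathbb Rf_j'(s),\qquad s\in\mathbb T,
$$

intersect.

Choose three of these lines with independent directions. They meet pairwise and are not coplanar, so they have a common point $c_j$. A line that meets the first two, and whose direction is outside their plane, passes through $c_j$. This applies to a dense set of $s$, so all the lines pass through $c_j$. Finally, (3) gives $\langle v,\sum_jc_j\rangle=0$ for every $v\in\mathcal V$. ∎

We also need the global counterpart of this statement.

**Proposition 3.** *Let $f$ be non-degenerate.*

*(a) The simple points form a dense open subset of $\mathbb T^k$.*

*(b) Let $g_1,\dots,g_{k'}$ be any waveforms with $\Sigma_g=\Sigma_f$. Then $k'=k$ and, after renumbering, $g_j\circ\sigma_j=f_j+c_j$ for diffeomorphisms $\sigma_j$ and vectors $c_j$ with zero sum.*

Proposition 3 is a variant of the Lie–Wirtinger theorem. We prove it in Appendix A.

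## 3 Limits of estimation in the noiseless setting

Suppose that $W=0$. We call the image of $\gamma$ in $\mathbb T^k$ its *trace*, and we say that $\gamma$ is *$\rho$-dense* if every point of $\mathbb T^k$ is within $\rho$ of the trace. With too few channels, a change of waveform can be absorbed by the motion, however many periods are observed.

**Proposition 4.** *Let $d\le k$, and suppose that $DF$ is surjective at all but finitely many points of the trace. There is an interval $I$ with the following property. For every smooth $\chi:\mathbb T\to\mathbb R^d$ supported in $I$ and small enough in $C^2$, the family $g=(f_1+\chi,f_2,\dots,f_k)$ satisfies $G\circ\eta=F\circ\gamma$ for some motion $\eta$. If $\gamma$ is $C^1$ with positive speeds, so is $\eta$.*

*Proof.* Choose a closed interval $I$ that avoids the first coordinates of the exceptional points. The matrix $DF\,DF^{\mathsf T}$ is invertible near the compact part of the trace where $x_1\in I$. There, by the implicit function theorem, the equation

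$$
G\big(x+DF(x)^{\mathsf T}\zeta\big)=F(x)
$$

has a unique small solution $\zeta(x)$. It is small in $C^1$ and vanishes where $\chi(x_1)=0$. Extend it by zero to the rest of the trace, and set $\eta=\gamma+DF(\gamma)^{\mathsf T}\zeta(\gamma)$. ∎

**Remark 1.** For $d>k$, no fixed density of the trace is sufficient on its own. Let $I$ be an interval shorter than $\rho$, and suppose that $\gamma_2=\psi(\gamma_1)$ modulo 1 whenever $\gamma_1\in I$, for one smooth function $\psi$. This is compatible with $\rho$-density and with increasing phases. For a small scalar bump $\chi$ supported in $I$, replace $f_1$ and $\gamma_2$ by

$$
g_1=f_1+f_2\circ\psi-f_2\circ(\psi+\chi),\qquad \eta_2=\gamma_2+\chi\circ\gamma_1.
$$

The signal is unchanged, while the first curve is in general deformed.

We therefore introduce a condition on the speeds. Fix nominal speeds $\alpha_1,\dots,\alpha_k>0$, numbers $\lambda\in(0,1)$ and $\ell>0$, and a bounded set $\mathcal B\subset C^\infty([-\ell,\ell],\mathbb R^k)$.

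**Definition 2.** A *lead of source $j$* with centre $a$ is a piece of the motion that, after a monotone change of time, has the form $z(\tau)=a+\psi(\tau)$ for $|\tau|\le\ell$, where $\psi\in\mathcal B$ and

$$
\psi(0)=0,\qquad \psi_j'=\alpha_j,\qquad |\psi_l'|\le\lambda\alpha_l\quad(l\ne j).
$$

The motion is *$\rho$-exploring* if, for each $j$, the centres of the leads of source $j$ are $\rho$-dense in $\mathbb T^k$.

The nominal speeds may be equal, and $\lambda$ may be arbitrarily close to 1. The timing within a lead is free, and outside the leads the motion is only required to be continuous.

For example, choose for each $j$ a constant velocity that satisfies these constraints and has rationally independent coordinates. Let $\mathcal B$ consist of the corresponding $k$ linear maps. By Kronecker's theorem, a motion that follows each of these velocities for a sufficiently large finite number of periods is $\rho$-exploring.

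## 4 Estimation of the waveforms in the presence of noise

Fix $k_{\max}\ge k$ and a set $\mathcal F$ of waveforms that is compact in $C^\infty$ and contains the $f_j$. For instance, $\mathcal F$ can be defined by bounds $\|g^{(n)}\|_\infty\le B_n$ for all $n\ge0$, together with $|g(s)-g(s')|\ge b\operatorname{dist}(s,s')$ for some $b>0$.

**Definition 3.** An *$(\epsilon,\rho)$-fit* of $S$ consists of $k'\le k_{\max}$ waveforms $g_j\in\mathcal F$ and a $\rho$-dense motion $\eta$ such that $\|G\circ\eta-S\|_\infty\le\epsilon$.

Our estimator is any such fit. One exists when $\gamma$ is $\rho$-exploring, namely $(f,\gamma)$. The fitted waveforms need not be non-degenerate, and the fitted motion need not have leads.

**Theorem 5.** *Let $d>k$, let $f$ be non-degenerate, and let $\theta\in(0,1)$. There are $\rho_0,\epsilon_0,C>0$ such that the following holds for $0<\rho\le\rho_0$ and $0\le\epsilon\le\epsilon_0$.*

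*If $\gamma$ is $\rho$-exploring, then every $(\epsilon,\rho)$-fit of $S$ has exactly $k$ waveforms. After renumbering, there are diffeomorphisms $\sigma_j$ and vectors $c_j$ with zero sum such that*

$$
\max_j\|g_j\circ\sigma_j-c_j-f_j\|_\infty\le C\epsilon^\theta. \tag{4}
$$

*The constants depend only on $f,\mathcal F,k_{\max},\theta$ and the parameters of the leads.*

Since $\rho_0$ does not depend on $\epsilon$, the same finite motion works at all small noise levels, including zero. We first record that a path cannot jump between sheets of $\Sigma_f$.

**Lemma 6.** *Let $K$ be a compact set of regular points and $K_0\subset K$ a compact set of simple points. There are $\delta_0,C>0$ with the following property. Suppose that, on some time interval, $\gamma$ stays in $K$ and meets $K_0$, and a motion $\eta$ satisfies $|F\circ\eta-F\circ\gamma|\le\delta\le\delta_0$. Then $|\eta-\gamma-n|\le C\delta$ on that interval, for a single $n\in\mathbb Z^k$.*

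*Proof.* By compactness, there are $C$ and $r\in(0,1/2)$ such that $\operatorname{dist}(x,y)\le C|F(x)-F(y)|$ in two cases: when $x\in K_0$, and when $x\in K$ and $\operatorname{dist}(x,y)\le r$. Take $\delta_0<r/C$. For a suitable $n$, the continuous function $|\eta-\gamma-n|$ is at most $C\delta$ at one time. It never takes a value in $(C\delta,r]$, so it is at most $C\delta$ throughout. ∎

*Proof of Theorem 5.* Suppose that the statement is false. Then there are $\rho_\nu,\epsilon_\nu\to0$, motions $\gamma^\nu$ and fits $(g^\nu,\eta^\nu)$ for which the conclusion fails with $C=\nu$. We pass to subsequences freely and omit $\nu$ when possible. Constants below do not depend on $\nu$.

**Step 1. Reduction to a small normal perturbation.** We may assume that $k'$ is constant and that $g^\nu$ converges in $C^\infty$ to a family $g^\infty$ of waveforms. Both motions are $\rho_\nu$-dense, and

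$$
\|G^\nu\circ\eta^\nu-F\circ\gamma^\nu\|_\infty\le2\epsilon_\nu. \tag{5}
$$

Hence $\Sigma_{g^\infty}=\Sigma_f$. By Proposition 3, $k'=k$. After applying the operations of Section 1, which preserve (5), we have $g^\nu\to f$ in $C^\infty$.

Let $P_j(s)$ be the orthogonal projection onto $f_j'(s)^\perp$. Let $\mathcal T$ be the finite-dimensional space of tuples $(P_j(\cdot)c_j)_j$ with $\sum_jc_j=0$. For $g$ near $f$ and small $c$ with zero sum, the equation

$$
\langle g_j(\sigma_j(s))-c_j-f_j(s),\,f_j'(s)\rangle=0
$$

defines a diffeomorphism $\sigma_j$ near the identity. Put $u_j=g_j\circ\sigma_j-c_j-f_j$. At $(g,c)=(f,0)$, the derivative of $u$ in $c$ is $c\mapsto-(P_jc_j)_j$, which is an isomorphism onto $\mathcal T$. By the implicit function theorem, we can choose $c^\nu\to0$ so that $u^\nu$ is orthogonal to $\mathcal T$ in $L^2$. We may thus assume that

$$
g_j=f_j+u_j,\qquad u_j\perp f_j',\qquad u\perp\mathcal T,\qquad u\to0\text{ in }C^\infty.
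$$

In particular, $\|F\circ\eta-F\circ\gamma\|_\infty\to0$. The failure of (4) gives

$$
\|u\|_\infty>\nu\epsilon^\theta. \tag{6}
$$

**Step 2. A linear inequality along the trace.** Write $U(x)=\sum_ju_j(x_j)$, so that $G=F+U$. Let $K$ be a compact set of regular points. There is $r>0$ such that, for $x$ near $K$, the function $h\mapsto|F(x+h)-F(x)|^2$ has a uniformly positive Hessian on $|h|\le r$.

For large $\nu$, the same holds for $h\mapsto|G(x+h)-F(x)|^2$. Its minimiser $h(x)$ on that ball is interior. By the implicit function theorem, it is smooth in $x$ and tends to zero with all its derivatives. We have

$$
G(x+h(x))-F(x)=U(x)+A(x)h(x),\qquad A(x)=\int_0^1DG(x+sh(x))\,\mathrm ds.
$$

Let $Q^\nu(x)$ be the orthogonal projection onto the orthogonal complement of the range of $A(x)$. Since $A\to DF$, it converges with all derivatives to the projection $Q(x)$ onto $T_x^\perp$. Applying $Q^\nu$ removes the term $Ah$. By (5) and the minimality of $h$,

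$$
|Q^\nu(\gamma(t))\,U(\gamma(t))|\le2\epsilon
\quad\text{if }\gamma(t)\in K\text{ and }\operatorname{dist}(\eta(t),\gamma(t))\le r. \tag{7}
$$

**Step 3. The leads control high derivatives.** We show that, for some fixed $m\ge1$,

$$
\|u\|_{C^m}\le C\big(\epsilon^\theta+\|u\|_{C^{m-1}}\big). \tag{8}
$$

Fix $j$ and $s_0\in\mathbb T$, and let $\zeta\notin\mathbb Rf_j'(s_0)$. By (N1) and $d>k$, we can choose tangents of the other waveforms one at a time to obtain a regular point $y$ with $y_j=s_0$ and $\zeta\notin T_y$. Hence there are regular points $y^1,\dots,y^d$, all with $j$-th coordinate $s_0$, such that $\bigcap_pT_{y^p}=\mathbb Rf_j'(s_0)$.

By continuity, there are closed balls $B^p$ of regular points centred at the $y^p$, an open interval $I\ni s_0$ and a constant $C_0$ such that, for large $\nu$,

$$
|\zeta|\le C_0\Big(|\langle\zeta,f_j'(s)\rangle|+\sum_{p=1}^d|Q^\nu(z^p)\zeta|\Big)
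\qquad(\zeta\in\mathbb R^d,\ s\in I,\ z^p\in B^p). \tag{9}
$$

Take $\ell'\le\ell$ small, then choose simple points $b^p$ very close to the $y^p$, and then shrink $I$. This ensures that any lead of source $j$ centred close enough to $b^p$ stays in $B^p$ for $|\tau|\le\ell'$, while its $j$-th coordinate sweeps $I$.

For each $j$, finitely many such intervals $I$ cover $\mathbb T$. We keep only these and let $C_0$ be the largest of their constants. No order of differentiation has been used so far, so we can now fix $m$ with

$$
C_0\,d\,k\,\lambda^m\le\tfrac12. \tag{10}
$$

For each of the finitely many points $b^p$, the motion contains a lead $z$ of the corresponding source $j$ whose centre tends to $b^p$. By Lemma 6, $\operatorname{dist}(\eta,\gamma)\to0$ uniformly on the part $|\tau|\le\ell'$ of this lead. By (7), the function

$$
\varphi(\tau)=Q^\nu(z(\tau))\sum_lu_l(z_l(\tau)),\qquad|\tau|\le\ell',
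$$

is bounded by $2\epsilon$. Each of its derivatives is bounded uniformly in $\nu$. We apply the Landau–Kolmogorov inequality

$$
\|\varphi^{(m)}\|_\infty\le C\|\varphi\|_\infty^{1-m/n}\|\varphi\|_{C^n}^{m/n}
$$

with $n\ge m/(1-\theta)$, and obtain $\|\varphi^{(m)}\|_\infty\le C\epsilon^\theta$. On the other hand, the chain rule gives

$$
\varphi^{(m)}=Q^\nu(z)\sum_l(z_l')^m\,u_l^{(m)}(z_l)+O(\|u\|_{C^{m-1}}).
$$

Let $M=\max_l\alpha_l^m\|u_l^{(m)}\|_\infty$. Each term with $l\ne j$ has norm at most $\lambda^mM$, so

$$
\alpha_j^m\,|Q^\nu(z)\,u_j^{(m)}(z_j)|\le k\lambda^mM+C\big(\epsilon^\theta+\|u\|_{C^{m-1}}\big).
$$

Differentiating $\langle u_j,f_j'\rangle=0$ also gives $|\langle u_j^{(m)},f_j'\rangle|\le C\|u\|_{C^{m-1}}$.

For $s\in I$, apply (9) to $\zeta=\alpha_j^mu_j^{(m)}(s)$, taking for $z^p$ the point of the $p$-th lead whose $j$-th coordinate is $s$. Maximising over $s$ and $j$ and using (10), we get

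$$
M\le\tfrac12M+C\big(\epsilon^\theta+\|u\|_{C^{m-1}}\big).
$$

This proves (8).

**Step 4. Passage to the limit.** By (6) and (8), the functions $u/\|u\|_{C^{m-1}}$ are bounded in $C^m$. A subsequence converges in $C^{m-1}$ to some $\bar u$ of norm one, with $\bar u_j\perp f_j'$ and $\bar u\perp\mathcal T$.

Let $x$ be simple. Since $\rho_\nu\to0$, there are times $t_\nu$ with $\gamma(t_\nu)\to x$. Then $F(\eta(t_\nu))\to F(x)$, and so $\eta(t_\nu)\to x$. Apply (7) with $K$ a small ball around $x$, and divide by $\|u\|_{C^{m-1}}$. By (6), we obtain in the limit

$$
Q(x)\sum_j\bar u_j(x_j)=0.
$$

Simple points are dense, so this holds at every regular point. Proposition 2 gives $\bar u\in\mathcal T$. Hence $\bar u=0$, a contradiction. ∎

The exponent in (4) cannot exceed one in general, because a perturbation of size $\epsilon$ of a waveform can be counted as noise. Inequality (10) shows the cost of close frequencies. For a given $C_0$, a relative speed difference $1-\lambda$ calls for a number of derivatives of order $1/(1-\lambda)$. In this sense, smoothness of the waveforms replaces separation of the frequencies.

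## 5 Inference of odometric sequences

Given a fit, we propose as an odometric sequence for source $j$ any times $\hat t_n$ with $\eta_j(\hat t_n)=\eta_j(\hat t_0)+n$. For the analysis, put $\hat\gamma_j=\sigma_j^{-1}\circ\eta_j$, with $\sigma_j$ lifted to $\mathbb R$. If $\hat\gamma-\gamma$ stays within $\Delta$ of a constant, then

$$
\big|\gamma_j(\hat t_n)-\gamma_j(\hat t_{n'})\mp(n-n')\big|\le2\Delta\qquad\text{for all }n,n', \tag{11}
$$

where the sign is fixed by the orientation of $\sigma_j$.

Near a singular point, two sheets of $\Sigma_f$ merge and a revolution could be lost. The singular points are described by the zeros of

$$
E:\mathbb T^k\times\mathbb S^{k-1}\to\mathbb R^d,\qquad E(x,e)=DF(x)e.
$$

Adding $a_j\cos2\pi s+b_j\sin2\pi s$ to $f_j$ makes $E$ a submersion in the parameters $(a_j,b_j)_j$. By the transversality theorem, zero is a regular value of $E$ for a dense open set of families. For these, $E$ has no zeros if $d\ge2k$, and it has an invertible differential at each zero if $d=2k-1$. The latter zeros are the cross-caps of Whitney (1944).

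**Theorem 7.** *In the setting of Theorem 5, and after decreasing $\rho_0$ and $\epsilon_0$, the difference $\hat\gamma-\gamma$ stays within $\Delta$ of a single integer vector in each of the following cases.*

*(a) On any time interval where $\gamma$ stays in $K$ and meets $K_0$, for fixed sets as in Lemma 6, with $\Delta=C\epsilon^\theta$. Here the constants also depend on $K$ and $K_0$.*

*(b) On the whole recording, with $\Delta=C\epsilon^\theta$, if $E$ has no zeros. This is generic for $d\ge2k$.*

*(c) On the whole recording, with $\Delta=C\epsilon^{\theta/2}$, if all $\gamma_j$ and $\eta_j$ are non-decreasing and $E$ has an injective differential at each zero. The condition on $E$ is generic for $d\ge2k-1$.*

*The constants do not depend on the number of periods.*

*Proof.* By Theorem 5, $\|F\circ\hat\gamma-F\circ\gamma\|_\infty\le\delta$ with $\delta=C\epsilon^\theta$. If $\epsilon=0$, we take an arbitrarily small $\delta>0$. Part (a) is Lemma 6. Now fix a closed ball $K_0$ of simple points. The motion meets it when $\rho_0$ is small, so (b) follows with $K=\mathbb T^k$.

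For (c), we may assume that $E$ has zeros. For small $\rho_0$, each source $j$ has a lead centred near the centre of $K_0$. Along it, $\gamma_j$ increases by a fixed amount while $\gamma$ stays in $K_0$, and $\hat\gamma_j$ follows it by (a). Since $\hat\gamma_j$ is monotone, it is non-decreasing.

The zeros of $E$ are finite in number, and the distance to the zero set is at most $C_1|E|$ for some $C_1$. Fix $A$ with $A^2>8C_1$. Choose the lifts so that $r=|\hat\gamma-\gamma|$ is $O(\delta)$ at a time when $\gamma\in K_0$.

Suppose that $r$ reaches $2A\sqrt\delta$. Then there is an interval $[t_1,t_2]$ on which $A\sqrt\delta\le r\le2A\sqrt\delta$, with the two bounds attained at the endpoints. On that interval, put $\mu=(\hat\gamma+\gamma)/2$ and $e=(\hat\gamma-\gamma)/r$. Taylor's formula gives

$$
F(\hat\gamma)-F(\gamma)=rE(\mu,e)+O(r^3).
$$

For small $\delta$, it follows that $|E(\mu,e)|\le2\sqrt\delta/A$. By continuity, $(\mu,e)$ stays near one zero of $E$, so $|\mu(t_2)-\mu(t_1)|\le4C_1\sqrt\delta/A$.

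The increments $p$ of $\hat\gamma$ and $q$ of $\gamma$ over $[t_1,t_2]$ have non-negative coordinates. Therefore

$$
A\sqrt\delta\le|p-q|\le|p+q|=2|\mu(t_2)-\mu(t_1)|\le8C_1\sqrt\delta/A.
$$

This contradicts the choice of $A$. ∎

Part (c) covers two forward-moving wheels and a three-axis sensor. Once the recording contains an exploring stretch, (11) holds for both wheels throughout, even while their speeds coincide or the vehicle stops.

We end with the obstruction for $d\le k$. It extends the coincidence argument of Hopf (1944) from pairs of points to pairs of paths.

**Proposition 8.** *Let $d\le k$ and let $F:\mathbb T^k\to\mathbb R^d$ be continuous. For all $\epsilon,R>0$, any motion can be continued in two ways, $\gamma$ and $\eta$, such that $\|F\circ\gamma-F\circ\eta\|_\infty\le\epsilon$ and their final positions in $\mathbb R^k$ are at distance at least $R$.*

*Proof.* Adding zero coordinates, we may assume that $d=k$. Let $x_*$ maximise the first coordinate of $F$, and define

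$$
\Phi(z,\tau)=F(x_*+\tau z)-F(x_*-(1-\tau)z),\qquad(z,\tau)\in\mathbb R^k\times[0,1].
$$

Let $\Omega$ be the component of the open set $\{|\Phi|<\epsilon\}$ that contains $\{0\}\times[0,1]$. Since $\Phi(-z,1-\tau)=-\Phi(z,\tau)$, the slice $\Omega_{1/2}$ is symmetric and $\Phi(\cdot,1/2)$ is odd.

Suppose that $\Omega$ is bounded. As $\Phi$ does not vanish on its relative boundary, the Brouwer degree $\deg(\Phi(\cdot,\tau),\Omega_\tau,0)$ does not depend on $\tau$. At $\tau=1/2$ it is odd, by Borsuk's theorem on odd maps (Deimling, 1985, Chapter 1). At $\tau=1$ it is zero, because the first coordinate of $\Phi(\cdot,1)$ is never positive. So $\Omega$ is unbounded.

Take a path $(z,\tau)$ in $\Omega$ from $z=0$ to a point with $|z|\ge R$. Continue the given motion to $x_*$, and then by $x_*+\tau z$ or by $x_*-(1-\tau)z$. ∎

Thus, with $d\le k$ and reversals, no positive noise level allows a bounded counting error, even if the waveforms and the initial phases are known.

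## 6 Conclusion and perspectives

We have shown that finitely many periods determine generic smooth sources, stably, as soon as there is one more channel than there are sources. The proof combines two mechanisms. Small differences of speed prevent the error from oscillating rapidly, and the geometry of sums of closed curves excludes the remaining deformations.

The result has three limitations. First, the constants come from compactness, so we have no explicit number of periods. Second, the estimator is defined by a non-convex fit, for which we give neither an efficient algorithm nor experiments. Third, for $k<d<2k-1$, we control the phases only while the motion avoids the singular set. We also do not know whether (4) holds with $\theta=1$.

## Appendix A. Proof of Proposition 3

We first prove a local statement. The moment computation in its proof is the classical one for the converse of Abel's theorem (Griffiths, 1976).

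**Lemma 9.** *Let $f$ be non-degenerate and let $g_1,\dots,g_k$ be smooth arcs. Suppose that $F(O)=G(O')$ for non-empty open sets on which $F$ and $G$ are embeddings. Then there are $x\in O$ and $y\in O'$ with $F(x)=G(y)$ and the following property. After renumbering, the translation taking $f_j(x_j)$ to $g_j(y_j)$ maps the germ of the curve $f_j$ at $x_j$ onto the germ of the curve $g_j$ at $y_j$.*

*Proof.* By (N1) and $d>k$, there is $x\in O$ with $f_j''(x_j)\notin T_x$ for every $j$. Choose $v_0\perp T_x$ with all $\langle v_0,f_j''(x_j)\rangle\ne0$. Then $\langle v_0,\cdot\rangle$ has a non-degenerate critical point on the manifold $F(O)$. Its Hessian is diagonal in both charts $F$ and $G$. For $v$ near $v_0$, we thus obtain non-degenerate critical points $x_j(v)$ of $\langle v,f_j\rangle$ and $y_j(v)$ of $\langle v,g_j\rangle$ with

$$
\sum_jf_j(x_j(v))=\sum_jg_j(y_j(v)). \tag{12}
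$$

By (2), the differential of $f_j(x_j(v))$ is $H_j=-f_j'f_j'^{\mathsf T}/\langle v,f_j''\rangle$. Define $\tilde H_j$ in the same way from $g_j$.

Pass to a smaller ball, whose centre we again call $v_0$, on which each pair $f_j',g_l'$ is always or never parallel. Each of the two families of tangents is independent. We can therefore renumber so that the parallel pairs are exactly $f_j',g_j'$ for $j>r$. Differentiating (12) gives

$$
\sum_{j\le r}H_j+\sum_{j>r}(H_j-\tilde H_j)=\sum_{j\le r}\tilde H_j.
$$

The right side has rank $r$. The left side has rank $r$ plus the number of non-zero differences. Hence $H_j=\tilde H_j$ for $j>r$, and $g_j(y_j(v))-f_j(x_j(v))$ is constant for those $j$. It remains to show that $r=0$.

Suppose that $r\ge1$. Let $\phi_1,\dots,\phi_{2r}$ be the curves $f_j$ and $-g_j$ for $j\le r$, and let $s_i(v)$ be their critical points. The sum $\sum_i\phi_i(s_i(v))$ is constant, and the $2r$ tangents are pairwise non-parallel.

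*Choice of directions.* Take a hyperplane through three points of $f_1$. By (N1), its height function has an interior extremum on each of the three arcs between them, with a value different from that at the endpoints. So all nearby height functions have at least three critical points on $f_1$. Choose one of them, given by $v_1\in\mathcal V$, such that $\langle v_1,\phi_i'(s_i(v_0))\rangle\ne0$ for all $i$, and such that no $\langle v_1,f_j\rangle$ shares a critical point with $\langle v_0,f_j\rangle$. This is possible by (N1) and (2).

Put $w=v_1-v_0$. For a vector $\tau$ with $\langle w,\tau\rangle\ne0$, let

$$
\beta(\tau)=-\frac{\langle v_0,\tau\rangle}{\langle w,\tau\rangle},\qquad \xi(\tau)=\frac{\langle e,\tau\rangle}{\langle w,\tau\rangle}.
$$

We choose $e$ generic, so that $v_0,w,e$ are independent, $\xi$ separates the $2r$ tangents $\phi_i'(s_i(v_0))$, and $\xi$ separates the tangents at the critical points of the $\langle v_1,f_j\rangle$.

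*Moments.* Write $s_i(a,b)=s_i(v_0+ae+bw)$. By (2), $\partial_as_i=\xi(\phi_i')\,\partial_bs_i$. Hence the functions

$$
R_n(a,b)=\sum_i\int_{s_i(0,0)}^{s_i(a,b)}\xi(\phi_i')^n\,\langle w,\phi_i'\rangle\,\mathrm ds
$$

satisfy $\partial_bR_{n+1}=\partial_aR_n$ and $R_0=0$. It follows that $\partial_b^nR_n=0$. Therefore

$$
\mu_n(b)=\partial_bR_n(0,b)=\sum_i\omega_i(b)\,\xi_i(b)^n
$$

is a polynomial, where $\xi_i(b)=\xi(\phi_i'(s_i(0,b)))$ and $\omega_i=\langle w,\phi_i'\rangle\,\partial_bs_i\ne0$.

Let $\Pi(b,z)=\prod_i(z-\xi_i(b))=\sum_l\pi_l(b)z^l$. Its coefficients satisfy $\pi_{2r}=1$ and $\sum_l\pi_l\mu_{n+l}=0$. The matrix $(\mu_{n+l})_{0\le n,l<2r}$ has determinant

$$
\prod_i\omega_i\prod_{i<i'}(\xi_i-\xi_{i'})^2\ne0,
$$

so the $\pi_l$ are rational functions of $b$.

*Contradiction.* For each $j\le r$, we have $\Pi(\beta(f_j'),\xi(f_j'))=0$ along an arc. Clearing denominators gives a non-zero homogeneous polynomial that vanishes on $f_j'$ along that arc. By (N3), $f_j$ is analytic, so the polynomial vanishes on $f_j'$ everywhere.

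Take $b$ near 1 and outside the poles of the $\pi_l$. Every critical point of $\langle v_0+bw,f_j\rangle$ with $j\le r$ gives a root $\xi(f_j')$ of $\Pi(b,\cdot)$, and these roots are distinct. Each closed curve contributes at least two roots, and $f_1$ contributes at least three. This is impossible for a monic polynomial of degree $2r$. ∎

*Proof of Proposition 3.* The singular set $Z$ of $F$ is compact, and it is nowhere dense by (N1). By the area formula, $F(Z)$ has zero $k$-dimensional Hausdorff measure. Fix a countable family of closed balls whose interiors form a base of the regular set, and near each of which $F$ is an embedding.

(a) Openness follows from compactness and local injectivity. A point that is not simple lies either in $F^{-1}(F(Z))$ or in $B\cap F^{-1}(F(B'))$ for two disjoint balls of the family. All these sets are closed, and the first has empty interior.

If one of the others had an interior point, Lemma 9 would apply with $g=f$ and with $x\ne y$. It would give two separate arcs that are translates of each other, contradicting (N2). Baire's theorem now shows that simple points are dense.

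(b) We first note that Lemma 9 applies to any $k$ arcs whose sum map is an immersion somewhere and takes values in $\Sigma_f$. Indeed, a small box on which this map is an embedding is covered by the preimages of $F(Z)$ and of the sets $F(B)$. The preimage of $F(Z)$ has empty interior. By Baire's theorem, one of the others has an interior point, which provides $O'$ and $O$.

The rank of $G$ never exceeds $k$, since $\Sigma_f$ has finite $k$-dimensional measure. It equals $k$ somewhere, by Sard's theorem, since some linear image of $\Sigma_f$ in $\mathbb R^k$ has an interior point. Choose $k$ independent tangents of $G$ and freeze the other variables. By Lemma 9, after renumbering, $g_j$ contains a translate of an arc $f_j|_{I_j}$ for each $j\le k$.

If $k'>k$, then (N1) and $d>k$ allow us to complete a tangent of $g_{k+1}$ to $k+1$ independent vectors, using one tangent from each of these arcs. This contradicts the bound on the rank. So $k'=k$, and the translation vectors $c_j$ have zero sum.

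Now let $I$ be any interval of $\mathbb T$, and consider the arcs

$$
g_1|_I-c_1,\quad f_2|_{I_2},\quad\dots,\quad f_k|_{I_k}.
$$

Their sum takes values in $\Sigma_g=\Sigma_f$, and it is an immersion somewhere by (N1). Apply Lemma 9 again. By (N2), each of the last $k-1$ arcs is matched with itself, with zero translation. The first is therefore matched with $f_1$, also with zero translation.

Since $I$ is arbitrary, $g_1(s)-c_1\in f_1(\mathbb T)$ for a dense set of $s$, and hence for all $s$. An embedded circle contained in another one is equal to it. Thus $g_1\circ\sigma_1=f_1+c_1$ for a diffeomorphism $\sigma_1$. The same argument applies to every index. ∎
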